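# The central path in box constrained Poisson control: sharp rates uniform in the Tikhonov parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual central path is studied for $L_2$ tracking with the Poisson equation and uniformly separated control bounds, with bounded data on a Lipschitz domain of dimension at most three. The control is shown to converge in $L_2$ uniformly in the Tikhonov parameter $\alpha\ge0$, without any assumption on the active set. The error is bounded in terms of $L_1$ moduli of continuity. If the bounds and the unregularized optimal control have bounded variation, the order in the barrier parameter is $1/12$ in $L_2$, uniformly in $\alpha$, and $1/6$ in $L_1$ for $\alpha=0$. An example shows that both orders are optimal in this class.

**AMS MSC 2020:** 49M15, 90C48, 90C51

**Keywords:** central path, interior point methods, elliptic optimal control, singular arcs

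## 1 Introduction

The central path theorem of Weiser and Schiela [15, Thm. 2.4] is carried over here to arbitrarily small and to vanishing Tikhonov parameters. We work with their model problem. Given a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\le3$, it reads

$$\min\ \frac12\|y-\tilde y\|_{L_2}^2+\frac\alpha2\|u\|_{L_2}^2\quad\text{subject to}\quad-\Delta y=u,\quad y\in H_0^1,\quad \underline u\le u\le\overline u. \tag{1}$$

Our standing assumptions are

$$\tilde y,\underline u,\overline u\in L_\infty,\qquad|\underline u|,|\overline u|\le M,\qquad\overline u-\underline u\ge\beta>0,\qquad\alpha\ge0.$$

Spaces without a specified domain refer to $\Omega$. Put $Y=H_0^1\cap L_\infty$. The solution operator $S=(-\Delta)^{-1}:L_2\to Y$ is bounded [7, Thm. 8.16]. With $g_1(u)=u-\underline u$ and $g_2(u)=\overline u-u$, the central path $v_\alpha(\mu)=(u,y,\lambda,\eta)\in V=L_\infty\times Y\times Y\times L_\infty^2$ is defined by

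$$\begin{gathered}y=Su,\qquad\lambda=S(\tilde y-y),\qquad\alpha u-\lambda-\eta_1+\eta_2=0,\\ g_i(u)\ge0,\qquad\eta_i\ge0,\qquad\eta_ig_i(u)=\mu\qquad(i=1,2).\end{gathered} \tag{2}$$

The second line is equivalent to the Fischer-Burmeister equation used in [15]. For $\mu=0$, (2) is the Kuhn-Tucker system of (1).

The theorem in [15] gives $\|v_\alpha(\mu)-v_\alpha(0)\|_V\le\mathrm{const}\sqrt\mu$ for small $\mu$ and fixed $\alpha>0$. The later analyses of pathfollowing methods [9, 11, 14] and the asymptotic expansions [1, 4] also rely on a coercive control cost, as does the ODE theory in [13]. The usual duality gap bound for the control error is of size $\sqrt{\mu/\alpha}$. It carries no information for $\alpha\le\mu$, whereas the computation shown in [15] has $\alpha=10^{-12}$ and $\mu=10^{-6}$.

For $\alpha=0$ the duality gap yields weak convergence of the control. This implies strong convergence where the limit touches a bound, but not on singular arcs. For control-affine ODE problems, $L_1$ convergence of a subsequence is stated in [8], without a rate. The recent work [2] concerns approximate Kuhn-Tucker points and complexity in an abstract setting. Rates for the different limit $\alpha\to0$ at $\mu=0$ are known under source and measure conditions [6, 12].

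We impose no such condition, and no strict complementarity. The main result, Theorem 2.7, contains the estimate

$$\sup_{\alpha\ge0}\|u_\alpha(\mu)-u_\alpha(0)\|_{L_2}^2\le C\inf_{\rho>0}\Big(\omega_0(\rho)+\frac{\sqrt\mu}{\rho^2}\Big)$$

and a companion estimate in $L_1$. Here $\omega_0$ is a joint $L_1$ modulus of continuity of the bounds and the unregularized optimal control. The right hand side always tends to zero with $\mu$. If $\omega_0(\rho)=O(\rho^s)$ with $0<s\le1$, it is $O(\mu^{s/(2s+4)})$, and Theorem 3.1 shows that this exponent is optimal. To our knowledge, both the control estimates and their sharpness are new. For fixed $\alpha>0$ the estimate of [15] is recovered.

The main step is a local $L_1$ estimate for the biharmonic operator with absorption. It substitutes for the second order estimate of Brezis and Strauss [5], which rests on the maximum principle. Its proof combines local energy estimates, in the spirit of the compact support results of Bernis [3], with a Calderón-Zygmund stopping argument [10]. The pointwise elimination of the control is taken from [14].

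## 2 The central path

Unless stated otherwise, $C$ depends only on $\Omega$ and $M$. In particular it is independent of $\alpha$, $\mu$ and $\tilde y$. For $\mu>0$ and $a<b$ let

$$\Phi(t;a,b)=\alpha t-\frac\mu{t-a}+\frac\mu{b-t}.$$

This is an increasing bijection $(a,b)\to\mathbb R$ with $\Phi'\ge\alpha+\mu/(b-a)^2$. Its inverse satisfies

$$|\Phi^{-1}(z;a,b)-\Phi^{-1}(z;a',b')|\le\max\{|a-a'|,|b-b'|\}. \tag{3}$$

Indeed, if $t-t'$ exceeds the right hand side, then $t>t'$, $t-a>t'-a'$ and $b-t<b'-t'$, so that $\Phi(t;a,b)>\Phi(t';a',b')$.

We begin with existence and a version of the duality gap estimate. Both are standard.

**Lemma 2.1.** *For all $\alpha,\mu\ge0$, system (2) has exactly one solution $v_\alpha(\mu)\in V$. Let $\mu>0$ and $0\le\alpha'\le\alpha$, and put $u=u_\alpha(\mu)$, $u^*=u_{\alpha'}(0)$, $w=u-u^*$ and $P=\sum_ig_i(u^*)/g_i(u)$. Then $P\ge1$ and*

$$\|Sw\|_{L_2}^2+\alpha\|w\|_{L_2}^2+\mu\int_\Omega(P-1)\le|\Omega|\mu+(\alpha-\alpha')M\|w\|_{L_1}. \tag{4}$$

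*Proof.* Since $S$ is injective, (1) is strictly convex and has a unique solution. Its necessary and sufficient optimality condition is (2) with $\mu=0$, where necessarily $\eta_{1,2}=(\alpha u-\lambda)^\pm$.

For $\mu>0$, elimination of $\eta$ turns (2) into
$$u=\Phi^{-1}(S(\tilde y-Su);\underline u,\overline u).$$
The right hand side is a compact continuous map of the admissible set in $L_2$ into itself, so Schauder's theorem gives a solution. Two solutions satisfy $\int(\lambda-\lambda')(u-u')=-\|S(u-u')\|_{L_2}^2$ with a nonnegative integrand, and hence coincide. One of the $g_i(u)$ is at least $\beta/2$ at each point. Thus

$$0\le\eta_{1,2}-(\alpha u-\lambda)^\pm=\min\{\eta_1,\eta_2\}\le2\mu/\beta, \tag{5}$$

and $\eta$ is bounded.

Write the adjoint state belonging to $u^*$ as $\lambda^*=\alpha'u^*+n$. By (2),

$$n\ge0\ \text{ where }u^*>\underline u,\qquad n\le0\ \text{ where }u^*<\overline u. \tag{6}$$

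In particular $nw\le0$. With $\lambda=\Phi(u;\underline u,\overline u)$ we obtain

$$(\lambda-\lambda^*)w\ge\alpha w^2+(\alpha-\alpha')u^*w+\mu(P-2). \tag{7}$$

Integration gives (4), because $\lambda-\lambda^*=-S^2w$. Finally, $P\ge1$ follows from $g_i(u)\le g_1(u^*)+g_2(u^*)$. □

For $\alpha=0$, (4) controls $w$ only in a negative norm. To get further we use the equation $\Delta^2(\lambda-\lambda^*)=-w$ locally. Cubes are open and axis parallel, and $tQ$ is the concentric dilation of $Q$ by the factor $t$. With $\mathcal P_2$ the polynomials of degree at most two, we set

$$D(f,Q)=\min_{\pi\in\mathcal P_2}\|f-\pi\|_{L_\infty(3Q)}.$$

**Lemma 2.2.** *(i) Let $Q'\Subset Q''$ be cubes, and let $\psi\in C_c^\infty(Q'')$ satisfy $0\le\psi\le1$ and $\psi=1$ on $Q'$. There are $c_0,C>0$, depending only on the cubes and $\psi$, such that*

$$c_0\|z\|_{L_\infty(Q')}^2\le\int\psi^4z\,\Delta^2z+C\|z\|_{L_2(Q'')}^2\qquad\text{for all }z\in H^4(Q''). \tag{8}$$

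*(ii) Let $Q$ have side $r$, let $f\in H^4(3Q)$, and suppose $w=-\Delta^2f\ge-\phi$ with $\phi\ge0$. Then, with $C=C(d)$,*

$$\|w\|_{L_1(Q)}\le Cr^{d-4}D(f,Q)+2\|\phi\|_{L_1(3Q)}. \tag{9}$$

*Proof.* (i) Let $A$, $B$, $N$ be the $L_2(Q'')$ norms of $\psi^2\Delta z$, $\psi\nabla z$, $z$. Integration by parts gives

$$\int\psi^4z\Delta^2z=\int\Delta(\psi^4z)\Delta z\ge A^2-CA(B+N),\qquad B^2\le AN+CBN.$$

Hence $B^2\le2AN+CN^2$, and by Young's inequality the integral is at least $A^2/2-CN^2$. Since $d\le3$,
$$\|\psi^2z\|_{L_\infty(Q'')}\le C\|\Delta(\psi^2z)\|_{L_2(Q'')}\le C(A+N).$$
This proves (8).

(ii) Multiply $|w|\le w+2\phi$ by a cutoff $\zeta\in C_c^\infty(3Q)$ with $0\le\zeta\le1$, $\zeta=1$ on $Q$ and $|\Delta^2\zeta|\le Cr^{-4}$. Then use $\int\zeta w=-\int(f-\pi)\Delta^2\zeta$ for $\pi\in\mathcal P_2$. □

The following estimate is the core of the argument. In its application, $\gamma$ is the local distance of the optimal control from the bounds. It is therefore essential that the constant does not depend on $\gamma$ or $\kappa$.

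**Theorem 2.3.** *Let $Q_0$ be a cube of side $\rho$, and let $\gamma>0$, $0<\kappa\le2\rho^4$, $f\in H^4(3Q_0)$ and $0\le\varepsilon\in L_1(3Q_0)$. Suppose that $w=-\Delta^2f$ and $m=\min\{|f|/\kappa,\gamma\}$ satisfy*

$$fw\ge|f|\,(m/8-\varepsilon),\qquad w\ge-5m-\varepsilon\qquad\text{a.e. in }3Q_0. \tag{10}$$

*Then, with $C=C(d)$,*

$$\|w\|_{L_1(Q_0)}\le C\big(\|\varepsilon\|_{L_1(3Q_0)}+\rho^{d-4}D(f,Q_0)\big).$$

*Proof.* All constants in this proof depend only on $d$. Rescale $Q_0$ to the unit cube centered at the origin, and divide $f$ by $\gamma\rho^4$, $\kappa$ by $\rho^4$, and $w,m,\varepsilon$ by $\gamma$. This reduces the claim to $\rho=\gamma=1$ and $\kappa\le2$.

For a dyadic subcube $Q\subset Q_0$ of side $r$ put

$$U(Q)=r^{-4}\|f\|_{L_\infty(3Q)},\qquad T(Q)=r^{-d}\|\varepsilon\|_{L_1(3Q)},$$

and let $X=D(f,Q_0)+T(Q_0)$. We have to show $\|w\|_{L_1(Q_0)}\le CX$. From (9) and (10) we get $\|w\|_{L_1(Q_0)}\le C(X+1)$. We may thus assume $X\le X_0$, with a small constant $X_0$ to be chosen. In the same way,

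$$\|w\|_{L_1(Q)}\le C|Q|\big(U(Q)+T(Q)+\min\{r^4U(Q)/\kappa,1\}\big). \tag{11}$$

*Step 1: $U(Q_0)\le CX$.* Let $\pi$ attain $D(f,Q_0)$, and put $N=\|\pi\|_{L_\infty(3Q_0)}$. It suffices to show $N\le CX$. Since $\mathcal P_2$ is finite dimensional, there is $c_1\in(0,1)$ such that $|\pi|\ge2c_1N$ on a subset of $Q_0$ of measure at least $c_1$. We may assume $X<c_1N$. Then $|f|\ge c_1N$ on that subset, and $|f|\le2N$ on $3Q_0$.

Take $\psi$ for the pair $(Q_0,3Q_0)$. By (10),

$$\int\psi^4fw\ge c_2N\min\{N,1\}-2NX$$

with $c_2>0$. On the other hand, (8) for $z=f-\pi$ gives

$$\int\psi^4fw=-\int z\,\Delta^2(\psi^4\pi)-\int\psi^4z\Delta^2z\le CNX+CX^2\le CNX.$$

Therefore $\min\{N,1\}\le CX$. For small $X_0$ this means $N\le CX$.

*Step 2: decay.* We claim that there are $\theta,C_1>0$ with the following property. If $U(Q)\le\theta$ and $\kappa\le\theta r^4$, then every dyadic child $Q'$ of $Q$ satisfies

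$$U(Q')\le\tfrac12U(Q)+C_1T(Q). \tag{12}$$

Write $U=U(Q)$, $T=T(Q)$ and $z(x)=r^{-4}f(x_Q+rx)$, where $x_Q$ is the center of $Q$. On $3Q_0$ we have $|z|\le U\le\theta$, and hence $m(x_Q+rx)\ge|z(x)|/\theta$. So (10) implies

$$z\Delta^2z\le-\frac{z^2}{8\theta}+U\varepsilon(x_Q+r\,\cdot).$$

Applying (8) to the pair $(\frac52Q_0,3Q_0)$ gives
$$\|z\|_{L_2(\frac52Q_0)}^2\le C\theta(U^2+UT).$$
A second application, to $(2Q_0,\frac52Q_0)$, gives for $\theta\le1$

$$\|z\|_{L_\infty(2Q_0)}^2\le C(\theta U^2+UT).$$

Since $3Q'\subset2Q$, we have $U(Q')\le16\|z\|_{L_\infty(2Q_0)}$. Young's inequality and a sufficiently small choice of $\theta$ now give (12).

*Step 3: stopping.* Put $T_1=\theta/(2C_1)$. Decrease $X_0$ so that $U(Q_0)\le\theta$ and $T(Q_0)\le T_1$. Let $J\ge0$ be the smallest integer with $\kappa>\theta\,16^{-J}$.

Starting with $Q_0$ as generation zero, subdivide a cube $Q$ of generation $j<J$ if and only if $T(Q)\le T_1$. By (12) and induction, all cubes obtained satisfy $U(Q)\le\theta$. The undivided cubes partition $Q_0$ up to a null set.

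An undivided cube of generation $j<J$ has a parent which was divided, so $T_1<T(Q)\le2^dT_1$. By (11), $\|w\|_{L_1(Q)}\le C|Q|$. On such a cube the uncentered maximal function of $\varepsilon$, extended by zero, exceeds $3^{-d}T_1$. By the weak $L_1$ maximal inequality [10, Ch. I], these cubes have total measure at most $CT(Q_0)$. They thus contribute at most $CX$.

On a cube of generation $J$, (11) and $\kappa>\theta r^4$ give $\|w\|_{L_1(Q)}\le C|Q|(U(Q)+T(Q))$. Within any one generation, $\sum|Q|T(Q)\le3^dT(Q_0)$. Let $\Sigma_j$ be the sum of $|Q|U(Q)$ over the cubes obtained in generation $j$. Then (12) and Step 1 give

$$\Sigma_{j+1}\le\tfrac12\Sigma_j+3^dC_1T(Q_0),\qquad\Sigma_0\le CX.$$

Hence $\Sigma_J\le CX$, and generation $J$ also contributes at most $CX$. □

To sum the local estimates we need a polynomial approximation bound. It must hold although $S$ need not map $L_2$ into $H^2(\Omega)$. Let $\mathcal Q_\rho$ consist of those cubes $Q$ of a uniform grid of width $\rho$ for which $5Q\subset\Omega$.

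**Lemma 2.4.** *For all $f\in L_2$ and $\rho>0$,*

$$\sum_{Q\in\mathcal Q_\rho}|Q|\,D(Sf,Q)\le C\rho^2\|f\|_{L_2}.$$

*Proof.* Since $D(\cdot,Q)$ is a seminorm, we may assume $f\ge0$. Extend $f$ and $e=Sf\ge0$ by zero. For $0\le\zeta\in C_c^\infty(\mathbb R^d)$, test the equation with $\zeta\min\{e/t,1\}$ and let $t\downarrow0$. This yields $\int\nabla e\cdot\nabla\zeta\le\int f\zeta$. Thus $\nu=\Delta e+f$ is a nonnegative measure on $\mathbb R^d$. It is supported on $\partial\Omega$ and has mass $\int f$. With the fundamental solution $\Gamma$ of $-\Delta$ we have $e=\Gamma*f-\Gamma*\nu$.

The Bramble-Hilbert lemma and the embedding $H^2\subset L_\infty$ give

$$D(\Gamma*f,Q)\le C\rho^{2-d/2}\|\nabla^2(\Gamma*f)\|_{L_2(3Q)}.$$

As $\|\nabla^2(\Gamma*f)\|_{L_2(\mathbb R^d)}=\|f\|_{L_2}$, the Cauchy-Schwarz inequality bounds this part of the sum as required. For the other part, Taylor's formula gives

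$$D(\Gamma*\nu,Q)\le C\rho^3\int|x_Q-x|^{-d-1}\,d\nu(x).$$

It remains to note that $\sum_{Q\in\mathcal Q_\rho}|Q|\,|x_Q-x|^{-d-1}\le C/\rho$ for every $x\in\partial\Omega$. □

**Definition 2.5.** *Extend $\underline u$, $\overline u$ and $u_\alpha(0)$ by zero, and set*

$$\omega_\alpha(\rho)=\rho+\sum_{f=\underline u,\,\overline u,\,u_\alpha(0)}\ \sup_{|h|\le\rho}\|f(\cdot+h)-f\|_{L_1(\mathbb R^d)},\qquad E_\alpha(\mu)=\inf_{\rho>0}\Big(\omega_\alpha(\rho)+\frac{\sqrt\mu}{\rho^2}\Big).$$

Translations are continuous in $L_1$, so $E_\alpha(\mu)\to0$ as $\mu\to0$. If $\omega_\alpha(\rho)\le K\rho^s$ for $\rho\le1$, the choice $\rho=\mu^{1/(2s+4)}$ gives

$$E_\alpha(\mu)\le(K+1)\,\mu^{s/(2s+4)}\qquad(0<\mu\le1). \tag{13}$$

If the three functions have bounded variation, this holds with $s=1$.

We can now estimate the control. Allowing a smaller Tikhonov parameter in the reference solution will later give uniformity in $\alpha$.

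**Theorem 2.6.** *Let $\mu>0$, $0<\rho\le1$ and $0\le\alpha'\le\alpha\le\rho^4$. Then*

$$\|u_\alpha(\mu)-u_{\alpha'}(0)\|_{L_1}\le C\Big(\omega_{\alpha'}(\rho)+\frac{\sqrt\mu}{\rho^2}+\frac{\alpha-\alpha'}{\rho^4}\Big).$$

*Proof.* We keep the notation of Lemma 2.1 and its proof. Put $\sigma=\sqrt\mu/\rho^2$ and $e=\lambda-\lambda^*=-S^2w$. By interior regularity, $e\in H^4_{\rm loc}$ and $w=-\Delta^2e$.

Fix $Q\in\mathcal Q_\rho$. Let $a,b,c$ be the means of $\underline u,\overline u,u^*$ over $3Q$, and set

$$\varepsilon=|\underline u-a|+|\overline u-b|+|u^*-c|,\qquad\gamma=\min\{c-a,b-c\}\ge0.$$

We claim that

$$\|w\|_{L_1(Q)}\le C\big(\|\varepsilon\|_{L_1(3Q)}+\sigma|Q|+\rho^{d-4}D(e,Q)\big). \tag{14}$$

A change of sign of the control and the data exchanges the two bounds, so we may assume $\gamma=c-a$. Then, on $3Q$,

$$w\ge\underline u-u^*\ge-\gamma-\varepsilon,\qquad\varepsilon\ge\gamma\ \text{ wherever }u^*\in\{\underline u,\overline u\}. \tag{15}$$

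If $\gamma\le\sigma$, (14) follows from (9) and (15).

Let now $\gamma>\sigma$, so that $\kappa=\alpha+\mu/\gamma^2\le2\rho^4$. Write $\Phi=\Phi(\cdot\,;a,b)$ and

$$f=e-\Phi(c)+\alpha'c,\qquad H(t)=\Phi^{-1}(\Phi(c)+t)-c,\qquad m=\min\{|f|/\kappa,\gamma\}.$$

Then $w=-\Delta^2f$ and $\lambda=\Phi(c)+f+n+\alpha'(u^*-c)$. By (3) and $\Phi'\ge\alpha'$ we have $|u-c-H(f+n)|\le\varepsilon$, and hence

$$|w-H(f+n)|\le2\varepsilon. \tag{16}$$

The function $H$ is increasing with $H(0)=0$. On $[c-\gamma/2,c+\gamma/2]$ we have $\frac25\kappa\le\Phi'\le8\kappa$. Consequently

$$|H(t)|\ge\tfrac18\min\{|t|/\kappa,\gamma\}\ \text{ for all }t,\qquad|H(t)|\le\tfrac52|t|/\kappa\ \text{ for }|t|\le\kappa\gamma/5. \tag{17}$$

We verify (10) with $2\varepsilon$ in place of $\varepsilon$. For the first inequality, consider a point with $f>0$.

- If $u^*>\underline u$, then $n\ge0$ by (6), and (16), (17) give $w\ge m/8-2\varepsilon$.
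- If $u^*=\underline u$, the same bound holds because $w\ge0$ and $\varepsilon\ge\gamma\ge m$.

Points with $f<0$ are treated in the same way, using $\overline u$.

The second inequality follows from (15) if $\varepsilon\ge\gamma$ or $|f|>\kappa\gamma/5$. At the remaining points $u^*$ touches no bound. There $n=0$, and (16), (17) give $|w|\le\frac52m+2\varepsilon$. Thus Theorem 2.3 applies and proves (14).

Next we sum over $\mathcal Q_\rho$. The $L_1(3Q)$ distance of a function $\phi$ from its mean is at most

$$|3Q|^{-1}\int_{|h|\le3\sqrt d\rho}\|\phi(\cdot+h)-\phi\|_{L_1(3Q)}\,dh.$$

By finite overlap and subadditivity of the modulus, the terms $\|\varepsilon\|_{L_1(3Q)}$ add up to at most $C\omega_{\alpha'}(\rho)$. The part of $\Omega$ not covered by $\mathcal Q_\rho$ has measure at most $C\rho$, and $|w|\le2M$ there. Lemma 2.4 and (4) now give

$$\begin{aligned}\|w\|_{L_1}&\le C\big(\omega_{\alpha'}(\rho)+\sigma+\rho^{-2}\|Sw\|_{L_2}\big)\\&\le C\Big(\omega_{\alpha'}(\rho)+\sigma+\big((\alpha-\alpha')\rho^{-4}\|w\|_{L_1}\big)^{1/2}\Big).\end{aligned}$$

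Young's inequality completes the proof. □

Theorem 2.6 covers small $\alpha$, and the duality gap covers the remaining range. Together they give the main result. Its substance is part (i). Part (ii) consists of elementary consequences of the duality gap, and contains the estimate of [15, Thm. 2.4] with an explicit dependence on $\alpha$.

**Theorem 2.7.** *Under the standing assumptions, the central path exists and is unique for all $\alpha\ge0$ and $\mu>0$. With $C=C(\Omega,M)$, the error $(\delta u,\delta y,\delta\lambda,\delta\eta)=v_\alpha(\mu)-v_\alpha(0)$ satisfies the following estimates.*

*(i) For the control,*

$$\|\delta u\|_{L_1}\le CE_\alpha(\mu),\qquad\|\delta u\|_{L_2}^2\le CE_0(\mu). \tag{18}$$

*In particular, $\sup_{\alpha\ge0}\|\delta u\|_{L_p}\to0$ as $\mu\to0$ for every $p<\infty$. If $\omega_0(\rho)\le K\rho^s$ for $\rho\le1$ and some $0<s\le1$, then*

$$\|\delta u\|_{L_p}^p\le C(\Omega,M,K,p)\,\mu^{s/(2s+4)}\qquad(0<\mu\le1). \tag{19}$$

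*This holds for all $\alpha\ge0$ if $2\le p<\infty$, and for $\alpha=0$ if $1\le p<\infty$.*

*(ii) Moreover,*

$$\begin{gathered}\|\delta y\|_{L_2}+\|\delta\lambda\|_Y\le C\sqrt\mu,\qquad\|\delta y\|_Y\le C\mu^{1/4},\\ \alpha\|\delta u\|_{L_\infty}+\|\delta\eta\|_{L_\infty}\le C\big(\sqrt{(1+\alpha)\mu}+\mu/\beta\big).\end{gathered}$$

*Proof.* Lemma 2.1 gives existence, uniqueness and, with $\alpha'=\alpha$,

$$\|\delta y\|_{L_2}^2+\alpha\|\delta u\|_{L_2}^2\le|\Omega|\mu. \tag{20}$$

(i) Fix $\rho>0$ and put $\sigma=\sqrt\mu/\rho^2$. Since $|\delta u|\le2M$ and $\omega_\alpha(\rho)\ge\rho$, only the case $\rho,\sigma\le1$ needs to be considered.

If $\alpha\le\rho^4$, Theorem 2.6 with $\alpha'=\alpha$ gives $\|\delta u\|_{L_1}\le C(\omega_\alpha(\rho)+\sigma)$. If $\alpha>\rho^4$, then (20) gives $\|\delta u\|_{L_1}\le|\Omega|\sigma$. This proves the first estimate in (18).

If $\alpha\ge\sigma\rho^4$, then (20) gives $\|\delta u\|_{L_2}^2\le|\Omega|\sigma$. If $\alpha<\sigma\rho^4$, Theorem 2.6 with $\alpha'=0$ gives

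$$\|u_\alpha(\mu')-u_0(0)\|_{L_1}\le C(\omega_0(\rho)+\sigma)\qquad(0<\mu'\le\mu).$$

This extends to $\mu'=0$, trivially for $\alpha=0$ and by (20) for $\alpha>0$. The triangle inequality and $\|\delta u\|_{L_2}^2\le2M\|\delta u\|_{L_1}$ yield the second estimate in (18). The remaining assertions follow from $|\delta u|\le2M$ and (13).

(ii) The first estimate follows from (20) and $\delta\lambda=-S\delta y$. The second is trivial for $\mu>1$, so let $\mu\le1$. We have $\|\nabla\delta y\|_{L_2}^2=\int\delta u\,\delta y\le C\sqrt\mu$. Furthermore $\delta y=e^{t\Delta}\delta y+\int_0^te^{\tau\Delta}\delta u\,d\tau$, and the Dirichlet heat kernel is dominated by the Gaussian. Hence
$$\|\delta y\|_{L_\infty}\le Ct^{-d/4}\sqrt\mu+2Mt,$$
and we choose $t=\mu^{1/4}$.

Finally, (7) gives $\alpha\,\delta u^2\le|\delta\lambda||\delta u|+\mu$ pointwise, whence $\alpha|\delta u|\le|\delta\lambda|+\sqrt{\alpha\mu}$. The bound for $\delta\eta$ then follows from (5). □

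## 3 An extremal example

The exponent in (19) cannot be improved for any $s$ or $p$, even for constant bounds and one fixed target. In the example the optimal control oscillates with small amplitude next to the lower bound. The central path responds with narrow spikes of height about one inside the active set.

**Theorem 3.1.** *Let $\alpha=0$, $\underline u=0$, $\overline u=2$ and $0<s\le1$. Let $\vartheta$ be any positive function with $\vartheta(\mu)\to0$ as $\mu\to0$. Then there are $\tilde y\in L_\infty$, $K>0$ and a sequence $\mu_j\to0$ such that $\omega_0(\rho)\le K\rho^s$ for $\rho\le1$ and*

$$\big|\{u_0(\mu_j)-u_0(0)\ge\tfrac12\}\big|\ge\vartheta(\mu_j)\,\mu_j^{s/(2s+4)}.$$

*Proof.* We construct functions $u^*$ and $\eta^*$ with

$$0\le u^*\le1,\qquad\eta^*\ge0,\qquad\eta^*u^*=0,\qquad\eta^*\in H_0^2,\qquad\Delta\eta^*\in L_\infty, \tag{21}$$

and put $\tilde y=Su^*+\Delta\eta^*$. Then (2) holds at $\mu=0$ with $\lambda=-\eta^*$ and $\eta=(\eta^*,0)$, so $u_0(0)=u^*$. For $\mu>0$, the functions $u=u_0(\mu)$ and $q=S^2(u-u^*)$ satisfy

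$$\mu G(u)=\eta^*+q,\qquad G(u)=\frac1u-\frac1{2-u}. \tag{22}$$

Here $G:(0,2)\to\mathbb R$ is bijective and $-G'(u)\ge\max\{2,u^{-2}\}$. Its inverse $G^{-1}(t)=2/(1+t+\sqrt{1+t^2})$ lies between $1/(1+t)$ and $1/t$ for $t>0$.

*Step 1: a periodic profile.* Fix a cube $R\Subset\Omega$. Let $\ell$ divide its side length and be sufficiently small, depending on $R$. Constants depending on $R$ are marked by a subscript, and none depends on $\ell$. Measure $x_1$ from a face of $R$, and let $t\in[-\frac12,\frac12)$ be $x_1/\ell$ modulo one.

Choose a smooth $1$-periodic function $Z_0$ with $Z_0(t)=512t^4-1$ for $|t|\le\frac14$ and $Z_0\ge1$ on the rest of the period. Choose $C_0\ge1$ with $Z_0+1\le C_0$ and $|Z_0''''-1|\le C_0$, and set

$$\Lambda=4C_0^2,\qquad\gamma=\ell^s,\qquad\mu=\Lambda\gamma^2\ell^4,\qquad\tau=\sqrt\gamma\,\ell.$$

Note that $\ell\le\gamma$. Fix $k\in C_c^\infty(-1,1)$ with $0\le k\le1$, $\int k=1$ and $k=1$ on $[-\frac14,\frac14]$. Being nonnegative with bounded second derivative, it satisfies $(k')^2\le Ck$.

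Let $Z_1$ be the periodic solution with mean zero of $Z_1''''=\gamma^{-1}k(t/\gamma)-1$. The Fourier coefficients of the right hand side have modulus at most one. Hence $|Z_1|\le1/720$ and $|Z_1'|+|Z_1''|\le C$. With $Z=Z_0+Z_1$, define

$$\hat q=\gamma\ell^4Z(t),\qquad\hat w=\Delta^2\hat q=\gamma(Z_0''''(t)-1)+k(t/\gamma),\qquad u^\circ=G^{-1}(\hat q/\mu).$$

We have $\hat q/\mu=Z/(\Lambda\gamma)$ and $Z\le C_0$. For small $\ell$ we also have $Z\ge\frac12$ if $|t|\ge\frac14-\tau$, and $Z\le-\frac12$ if $|t|\le\gamma$. It follows that

$$u^\circ\ge2C_0\gamma\ \text{ everywhere},\qquad u^\circ\le2\Lambda\gamma\ \text{ if }|t|\ge\tfrac14-\tau,\qquad u^\circ\ge\tfrac32\ \text{ if }|t|\le\gamma. \tag{23}$$

In particular $\hat w\le u^\circ-\gamma$ everywhere. Let $A=\{x\in R:|t|<\frac14\}$ and $I=R\setminus A$. On $A$ we have $\gamma+k(t/\gamma)\le\hat w\le\frac32$.

*Step 2: the data in $R$.* Take cutoffs $\zeta\in C_c^\infty(R)$ and $\chi\in C_c^\infty(-\frac14,\frac14)$ with values in $[0,1]$, such that $\zeta=1$ on $\frac12R$, $\chi=1$ for $|t|\le\frac14-\tau$, and $|\chi^{(i)}|\le C\tau^{-i}$ for $i\le2$. Define

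$$\begin{aligned}u^*&=u^\circ-\hat w,&\eta^*&=0&&\text{on }I,\\u^*&=0,&\eta^*&=\zeta\,\chi(t)\,(\mu G(\hat w)-\hat q)&&\text{on }A.\end{aligned}$$

Then $\eta^*\in C_c^\infty(R)$, and $\eta^*\ge0$ because $\hat w\le u^\circ$.

On $A$ we have $|G^{(i)}(\hat w)|\le C\hat w^{-i-1}$, $|\partial_1\hat w|^2\le C\hat w(\gamma\ell)^{-2}$ and $|\partial_1^2\hat w|\le C(\gamma\ell)^{-2}$. So $\mu G(\hat w)-\hat q$ and its first two derivatives are bounded by $C\gamma\ell^4$, $C\gamma^{-1/2}\ell^3$ and $C\gamma^{-2}\ell^2$, respectively. Since $\ell\le\gamma$, this gives

$$\big|\partial_1^i\big(\chi\,(\mu G(\hat w)-\hat q)\big)\big|\le C(\tau\ell)^{2-i}\qquad(i=0,1,2).$$

On $I$ we have $\gamma\le u^*\le C\gamma$ and $|\partial_1u^*|\le C\gamma/\ell$, by (23) and $|(G^{-1})'|\le(G^{-1})^2$. Thus $u_R^*=u^*\mathbf 1_R$ has $L_1$ norm at most $C|R|\gamma$ and total variation at most $C|R|\gamma/\ell$. For small $\ell$ we conclude, with $C$ independent of $R$,

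$$\|\eta^*\|_{W^{2,\infty}(R)}\le C,\qquad\|u_R^*(\cdot+h)-u_R^*\|_{L_1(\mathbb R^d)}\le C|R|\gamma\min\{1,|h|/\ell\}\le C|R||h|^s. \tag{24}$$

*Step 3: the path follows the profile.* Let $u^*,\eta^*$ be extended to $\Omega$ in any way that satisfies (21). The estimates below do not depend on the extension. Put $\hat u=u^*+\hat w$ and $z=q-\hat q$ on $R$, so that $\Delta^2z=u-\hat u$.

Theorem 2.7(ii) and (4) give $\|q\|_Y\le C\sqrt\mu$ and $\int P\le2|\Omega|$. On $I$ we have $|q|=\mu|G(u)|\le\mu P/\gamma$. Hence
$$\|q\|_{L_2(I)}^2\le C\mu^{3/2}/\gamma\le C\mu\ell^2.$$
The one-dimensional Poincaré inequality on each period and the bound $\hat q^2\le C\mu\ell^4$ yield

$$\|z\|_{L_2(R)}^2\le C\big(\|q\|_{L_2(I)}^2+\ell^2\|\nabla q\|_{L_2}^2+\mu\ell^4\big)\le C\mu\ell^2. \tag{25}$$

Let $B=\{x\in R:\frac14-\tau<|t|<\frac14\}$, a set of measure $2\tau|R|$. On $\frac12R\setminus B$ we have $\eta^*+\hat q=\mu G(\hat u)$ by construction. There (22) gives

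$$z\Delta^2z=\mu(G(u)-G(\hat u))(u-\hat u)\le-2\mu(u-\hat u)^2.$$

On $\frac12R\cap B$, the function $\eta^*+\hat q$ is a convex combination of $\mu G(\hat u)$ and $\mu G(u^\circ)$. It therefore equals $\mu G(u')$ for some $u'$ with $\gamma\le\hat u\le u'\le2\Lambda\gamma\le1$. The product $z\Delta^2z=\mu(G(u)-G(u'))(u-\hat u)$ can be positive only if $\hat u<u<u'$. In that case it is at most $\mu G(\hat u)u'\le2\Lambda\mu$.

Inserting these bounds and (25) into (8) for the pair $(\frac14R,\frac12R)$, we find

$$\int_{\frac14R\setminus B}(u-\hat u)^2\le C_R(\tau+\ell^2)\le C_R\gamma^{3/2}.$$

The set $\{x\in\frac14R:|t|\le\gamma/4\}$ is disjoint from $B$ and has measure at least $2c_R\gamma$, for some $c_R>0$. On it, $u^*=0$ and $\hat u\ge1$. Chebyshev's inequality thus gives, for all sufficiently small $\ell$,

$$|\{u-u^*\ge\tfrac12\}|\ge c_R\gamma=c_R(\mu/\Lambda)^{s/(2s+4)}. \tag{26}$$

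*Step 4: one fixed target.* Choose disjoint cubes $R_j\Subset\Omega$, $j\in\mathbb N$. In each of them carry out the construction with $\ell_j\le1/j$ so small that (24) and (26) hold and
$$\vartheta(\mu_j)\le c_{R_j}\Lambda^{-s/(2s+4)}.$$
Put $u^*=\eta^*=0$ outside the cubes. By (24), the pieces of $\eta^*$ sum in $H_0^2$ to a function with bounded Laplacian, so (21) holds. Also by (24) and $\sum|R_j|\le|\Omega|$, we have $\omega_0(\rho)\le K\rho^s$ for $\rho\le1$. Now (26), applied to each $R_j$, proves the theorem. □

For $s=1$ the optimal control of the example has bounded variation. The orders $1/6$ in $L_1$ and $1/12$ in $L_2$ are therefore optimal in this class. The example also shows that for $\alpha=0$ the control need not converge in $L_\infty$, so the restriction $p<\infty$ in Theorem 2.7(i) is necessary.
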